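# Asymptotically optimal and admissible Bayes rules in compound Gaussian shift experiments: weak local compactness is necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majumdar (1996) proved that, in a Gaussian shift experiment with a strongly compact parameter set, every full support hyperprior yields an admissible and asymptotically optimal compound estimator. We determine how much compactness this requires. For a closed convex subset of a Hilbert space, the conclusion (with uniformity on compact subsets) holds if and only if the set is locally compact in the weak topology. All bounded sets and all finite-dimensional sets are covered, with no moment or tail condition on the hyperprior. In both cases the modified regret is bounded explicitly through the square root of a prior mass index, with no entropy term. On bounded sets the square root is sharp, and optimality holds even when the posterior is inconsistent. For strongly compact sets, full support is shown to be necessary. Optimality and admissibility extend to bounded, weakly equicontinuous losses on weakly compact sets.

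## 1. Introduction, notation and preliminaries

This paper identifies the convex parameter sets on which *every* full support hyperprior produces an asymptotically optimal and admissible compound estimator of a Gaussian shift. We first fix notation and recall the compound problem of Robbins (1951). We then summarize the results and relate them to earlier work.

Throughout, $H$ is a real separable Hilbert space and $\Theta$ is a nonempty closed subset of $H$. The word *strong* refers to the norm topology. The set $\Omega$ of Borel probabilities on $(\Theta,\|\cdot\|)$ carries the topology of weak convergence, and $\delta_\theta$ is the unit mass at $\theta$. We often write $Pf$ for $\int f\,dP$. The $L_1$ distance between probabilities is $\|P-P'\|$. Further, $\mathrm{KL}(P,P'):=P\log(dP/dP')$ and $\chi^2(P,P'):=P(dP/dP')-1$.

The component problem has distributions $P_\theta$, loss $L$ and risk $R(t,\theta)$. For $\omega\in\Omega$, put $P_\omega:=\int P_\theta\,d\omega$ and $R(t,\omega):=\int R(t,\theta)\,d\omega$. Let $r(\omega)$ be the minimum Bayes risk and $\tau_\omega$ a Bayes rule. In the compound problem one observes independent $X_\alpha\sim P_{\theta_\alpha}$, $1\le\alpha\le n$, where $\boldsymbol\theta\in\Theta^n$ is fixed and has empirical distribution $G_n$. The risk and the *modified regret* of a rule $\mathbf t$ are
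$$R_n(\mathbf t,\boldsymbol\theta):=n^{-1}\sum_\alpha E\,L(t_\alpha(\mathbf X),\theta_\alpha),\qquad D_n(\mathbf t,\boldsymbol\theta):=R_n(\mathbf t,\boldsymbol\theta)-r(G_n).$$

A sequence of rules is *admissible* if each of its members is. It is *asymptotically optimal (a.o.) on* $\mathcal G\subseteq\Omega$ if
$$\sup\{|D_n(\mathbf t,\boldsymbol\theta)|:G_n\in\mathcal G\}\to0 .$$
Call $\mathcal G$ *2-tight* if it is tight and $\|\cdot\|^2$ is uniformly integrable over it. Call the sequence *locally a.o.* if it is a.o. on every 2-tight class. This includes uniformity over $\Theta_0^n$ for each strongly compact $\Theta_0\subseteq\Theta$. For strongly compact $\Theta$ it is therefore the usual uniform optimality. In general some such restriction is unavoidable (Remark 3.2).

For the Gaussian shift experiment (Section 2) and squared error, we prove the following in Section 3. If $\Theta$ is convex and weakly locally compact, every full support hyperprior gives an admissible and locally a.o. estimator. If $\Theta$ is convex and not weakly locally compact, some full support hyperprior has *unbounded* regret along constant parameter vectors. This dichotomy is our main result, Theorem 3.5. Its positive half needs no convexity, contains Theorem 3.2 of Majumdar (1996), and comes with nonasymptotic bounds (Theorem 3.1). Section 4 treats other losses and extends Theorem 4.2 of that paper from strongly compact to weakly compact sets.

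Hyperprior rules were studied for finite or compact component problems by Gilliland, Hannan and Huang (1976), Datta (1991), Mashayekhi (1993) and Majumdar (1994, 1996). Recently, Ignatiadis and Kankanala (2026) obtained rates for Dirichlet process hyperpriors and bounded real means. Cannella, Teh, Han and Polyanskiy (2026) obtained rates under prior mass conditions for iid parameters in a compact interval. For plug-in rules, see Jiang and Zhang (2009) and Chen and Wu (2026). We do not claim to improve these rates in their one-dimensional settings. Majumdar (1996) and the recent papers on hyperpriors argue through posterior consistency or contraction. That route is not available here, because under our hypotheses the posterior can be inconsistent (Remark 3.1).

Several of our tools are borrowed. The prior mass index and its use in bounding the marginal likelihood are due to Barron (1987, 1998). The arithmetic–geometric mean device for nonidentically distributed data appears in Zhang (2009). The link between estimation error and the derivative of information in the signal strength is due to Guo, Shamai and Verdú (2005) and Verdú (2010). Controlling such a derivative by convexity is standard in statistical mechanics. Our counterexample combines the random energy model of Derrida (1981) with a prior that is thin near the truth, as in Barron, Schervish and Wasserman (1999).

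Let $\Lambda$ be a hyperprior on $\Omega$, with topological support $S_\Lambda$, and put $\beta_{\Lambda,n}:=\int\omega^n\,d\Lambda(\omega)$. In the associated hierarchical model, $\omega\sim\Lambda$, the $\eta_\alpha$ are iid $\omega$, and $X_\alpha\sim P_{\eta_\alpha}$. We write $\tilde E$ for posterior expectation over $(\omega,\boldsymbol\eta)$ given $\mathbf X$ in this model. Let $\beta_\alpha$ be the posterior mean of $\omega$ given all observations except $X_\alpha$. The compound Bayes rule is [Majumdar (1996), (1.4)]
$$t_{\Lambda,\alpha}(\mathbf X)=\tau_{\beta_\alpha}(X_\alpha).\tag{1.1}$$
For squared error, $\mathbf t_\Lambda$ always denotes the posterior mean $(\tilde E\eta_\alpha)_\alpha$, whether or not its Bayes risk is finite.

## 2. The Gaussian shift experiment

By sufficiency we may use the sequence version of the experiment. Fix an orthonormal basis $(e_k)$, and let $Q_k$ be the projection on the span of its first $k$ members. Let $P_\theta$ be the law of $\theta+Z:=(\langle\theta,e_k\rangle+Z_k)_k$, where the $Z_k$ are independent standard normal. Put $l_\theta(x):=\sum_k\langle\theta,e_k\rangle x_k$ where the series converges, and zero elsewhere. With respect to $\mu:=P_0$, the densities of $P_\theta$ and $P_\omega$ are
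$$p_\theta=\exp(l_\theta-\|\theta\|^2/2),\qquad p_\omega=\int p_\theta\,d\omega .$$
For real $a$,
$$\mu(p_\theta^a\,p_\eta^{1-a})=\exp\{a(a-1)\|\theta-\eta\|^2/2\}.\tag{2.1}$$
The map $\omega\mapsto P_\omega$ is one-to-one, since $P_\omega e^{il_h}=e^{-\|h\|^2/2}\,\omega(e^{i\langle h,\cdot\rangle})$. We write $K(G,\omega):=\mathrm{KL}(P_G,P_\omega)$.

We shall vary the signal strength. For a prior $\Pi$ on $H$, a point $\theta\in H$ and $b>0$, let
$$W_b:=\int\exp\{b\,l_{\eta-\theta}(Z)-b^2\|\eta-\theta\|^2/2\}\,d\Pi(\eta).$$
Let $\tilde\Pi_b$ be the probability obtained by normalizing this integrand. It is the posterior in the experiment $\eta\mapsto P_{b\eta}$ when $b\theta+Z$ is observed. Define
$$F_b(\Pi,\theta):=-E\log W_b,\qquad V_b:=E\,\tilde\Pi_b\|\eta-\theta\|^2,\qquad M_b:=E\|\tilde\Pi_b\eta-\theta\|^2 .$$
Then $F_b=\mathrm{KL}(P_{b\theta},\int P_{b\eta}\,d\Pi)$. It is finite, as one sees by restricting $\Pi$ to a ball and applying Jensen's inequality.

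**Lemma 2.1.** *If $V_b<\infty$, then for every $c>0$,*
$$F_c\le F_b+b(c-b)M_b+(c-b)^2V_b/2 .$$

*Proof.* By translation, take $\theta=0$. Suppose first that $\Pi$ has bounded support in a finite-dimensional subspace. The Jacobian of $Z\mapsto\tilde\Pi_b\eta$ is $b$ times the posterior covariance. Gaussian integration by parts therefore gives
$$E\,\tilde\Pi_b\,l_\eta(Z)=b(V_b-M_b).\tag{2.2}$$
By Jensen's inequality,
$$\log(W_c/W_b)\ge(c-b)\,\tilde\Pi_b\,l_\eta(Z)-\tfrac12(c^2-b^2)\,\tilde\Pi_b\|\eta\|^2 .$$
Take expectations and use (2.2).

Next let $\Pi$ be carried by a ball of radius $D$ about zero, and apply the first case to its image under $Q_k$. For each $\eta$, the exponential evaluated at $Q_k\eta$ converges in $L_2(\mu)$, with norm at most $e^{b^2D^2/2}$. Hence its $\Pi$-integrals against $1$, $Q_k\eta$ and $\|Q_k\eta\|^2$ converge in $L_2(\mu)$. The posterior moments are bounded, so $V_b$ and $M_b$ converge. The logarithms are uniformly integrable, because $EW_b=1$ and $EW_b^{-1}\le e^{b^2D^2}$ for all these priors. So $F_b$, and likewise $F_c$, converge.

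Finally, restrict a general $\Pi$ to $\{\|\eta\|\le k\}$. No normalization is needed, since it would shift $F_b$ and $F_c$ equally. As $k\to\infty$, both converge by monotone convergence. The restricted posterior moments converge almost surely, and the restricted second moment is at most $\tilde\Pi_b\|\eta\|^2$. Dominated convergence completes the proof. $\square$

Let $G$ be finitely supported. Take $\Pi=G$, and denote the integrals of $F_b$ and $M_b$ over $\theta\sim G$ by $I_b(G)$ and $r_b(G)$. These are the mutual information and the minimum Bayes risk (for squared error) at signal strength $b$. The integral of $V_b$ is $2r_b(G)$, because $\theta$ and $\eta$ are iid given the observation. Lemma 2.1 thus yields
$$I_c(G)\le I_b(G)+c(c-b)\,r_b(G)\qquad\text{for all } b,c>0.\tag{2.3}$$

**Lemma 2.2.** *Let $G$ be finitely supported, and put $v:=G\|\cdot\|^2$ and $v_T:=\int_{\|\theta\|>T}\|\theta\|^2dG$. For $0<b<c$ and $T>0$,*
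$$0\le r_b(G)-r_c(G)\le\big\{T\sqrt{2c(c-b)v}+\sqrt{v_T}\big\}^2 .$$
*If $\dim H=d<\infty$ and $b\ge1/2$, then also $r_b(G)-r_c(G)\le16d(d+2)(c-b)$.*

*Proof.* Let $\theta\sim G$, $Y_c:=c\theta+Z$ and $Y_b:=(b/c)Y_c+(1-b^2/c^2)^{1/2}Z'$, with $Z'$ an independent copy of $Z$. Then $\theta,Y_c,Y_b$ form a Markov chain, so
$$r_b-r_c=E\|E(\theta|Y_c)-E(\theta|Y_b)\|^2 .$$
For the same reason, the expected divergence $\mathrm{KL}$ of the posterior given $Y_c$ from the posterior given $Y_b$ equals $I_c-I_b$. By (2.3), this is at most $c(c-b)v$.

Split $\theta$ into $\theta1_{\|\theta\|\le T}$ and $\theta1_{\|\theta\|>T}$. By Pinsker's inequality, the first part contributes at most $T\sqrt{2c(c-b)v}$ to the $L_2$ norm of the difference of conditional expectations. The second contributes at most $\sqrt{v_T}$, since that difference is an orthogonal projection. This proves the first bound.

In finite dimensions, the derivative of $r_b$ with respect to $b^2$ is $-E\operatorname{tr}\Sigma^2$, where $\Sigma$ is the posterior covariance [Payaró and Palomar (2009)]. Since $\operatorname{tr}\Sigma\le E(\|\theta-Y_b/b\|^2|Y_b)$, we have $E\operatorname{tr}\Sigma^2\le d(d+2)/b^4$. Thus $|dr_b/db|\le2d(d+2)/b^3$. $\square$

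**Lemma 2.3.** *If $G_k\to G$ and $\omega_k\to G$ in $\Omega$, and $\{G_k\}$ is 2-tight, then $K(G_k,\omega_k)\to0$.*

*Proof.* Let $O$ be a ball about zero with positive $G$-mass and $G$-null boundary. Let a prime denote conditioning on $O$, and let $w_2$ be the quadratic Wasserstein distance. From $p_{\omega_k}\ge\omega_k(O)p_{\omega_k'}$ and joint convexity of $\mathrm{KL}$,
$$K(G_k,\omega_k)\le-\log\omega_k(O)+w_2^2(G_k,\omega_k')/2 .$$
Weak convergence with uniformly integrable squared norms implies $w_2$-convergence [Villani (2009), Theorem 6.9]. So the right side tends to $-\log G(O)+w_2^2(G,G')/2$. This tends to zero as $O\uparrow H$. $\square$

The condition that will replace strong compactness is the following.

**(C)** There are $A\ge1$ and an orthogonal projection $Q$ of finite rank $d\ge 0$ such that $\|\theta\|^2\le A(1+\|Q\theta\|^2)$ for all $\theta\in\Theta$.

**Lemma 2.4.** *A closed convex $\Theta$ satisfies (C) if and only if it is locally compact in the weak topology. If $0\in\Theta$ and (C) fails, then for every $\rho>0$ the set $\Theta$ contains a weakly null sequence of vectors of norm $\rho$.*

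*Proof.* Under (C), the set $\{\theta\in\Theta:\|Q(\theta-\theta_0)\|\le1\}$ is a weak neighborhood of $\theta_0$ in $\Theta$. It is bounded, closed and convex, hence weakly compact.

Suppose (C) fails. Both properties are invariant under translation, so assume $0\in\Theta$. Choose $\theta_k\in\Theta$ with $\|\theta_k\|^2>k(1+\|Q_k\theta_k\|^2)$, and put $u_k:=\rho\theta_k/\|\theta_k\|$. Then $u_k\in\Theta$ for $k\ge\rho^2$. Also $\|Q_ku_k\|\le\rho/\sqrt k$, so $u_k\to0$ weakly. Since $\rho$ is arbitrary, every weak neighborhood of zero in $\Theta$ is unbounded, and none is weakly compact. $\square$

**2.1. Examples of parameter sets.** Condition (C) holds for bounded sets, for finite-dimensional sets and for sums of the two. It also holds for the cones $\{\theta:\|\theta\|\le a\langle\theta,e_1\rangle\}$. For signals in white noise, with $H=L_2[0,1]$, it covers $\{f:|f|\le1\}$ and $\{f:\|f-\int f\|\le1\}$, which impose no smoothness. It fails for infinite-dimensional subspaces and for the cone of nonnegative functions.

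## 3. Compound Bayes estimation of the Gaussian shift parameter

In this section the action space is $H$ and $L(a,\theta)=\|a-\theta\|^2$. Section 3.1 compares the risk of $\mathbf t_\Lambda$ with the envelopes at two nearby signal strengths and deduces optimality. Section 3.2 proves admissibility, and Section 3.3 proves the converses.

The *prior mass index* of $\Lambda$ at $G$ is
$$\kappa_n(G):=-n^{-1}\log\int e^{-nK(G,\omega)}\,d\Lambda(\omega).$$
For every $\varepsilon>0$,
$$\kappa_n(G)\le\varepsilon-n^{-1}\log\Lambda\{\omega:K(G,\omega)\le\varepsilon\}.\tag{3.1}$$

### 3.1. Asymptotic optimality of $\mathbf t_\Lambda$

Fix $\boldsymbol\theta\in\Theta^n$, and let $E$ denote expectation under $\boldsymbol\theta$. Put $\kappa:=\kappa_n(G_n)$ and $p:=p_{G_n}$, let $v$ and $v_T$ refer to $G_n$, and define
$$U:=\int\prod_\alpha\frac{p_\omega}{p}(X_\alpha)\,d\Lambda(\omega),\qquad s:=n^{-1}\sum_\alpha E\tilde E\|\eta_\alpha-\theta_\alpha\|^2 .$$

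**Lemma 3.1.** *We have $-n\kappa\le E\log U\le0$. Moreover, let $g_\alpha(\omega,\eta,x)\ge1/2$ be measurable functions such that*
$$n^{-1}\sum_\alpha P_{\theta_\alpha}\Big(p^{-1}\int g_\alpha(\omega,\eta,\cdot)\,p_\eta\,d\omega(\eta)\Big)\le C\quad\text{for all }\omega.\tag{3.2}$$
*Then $n^{-1}\sum_\alpha E\tilde E\log g_\alpha(\omega,\eta_\alpha,X_\alpha)\le\kappa+\log C$.*

*Proof.* The variable $\psi(\omega):=\sum_\alpha\log(p_\omega/p)(X_\alpha)$ has the finite mean $-nK(G_n,\omega)$, and $E\psi^+\le n$. Let $\Lambda^*$ have density $\exp\{n\kappa-nK(G_n,\omega)\}$ with respect to $\Lambda$. By Jensen's inequality,
$$\log U\ge-n\kappa+\int\{\psi(\omega)+nK(G_n,\omega)\}\,d\Lambda^*.$$
The function $K(G_n,\cdot)$ is $\Lambda^*$-integrable, so Fubini's theorem gives $E\log U\ge-n\kappa$.

By independence, $E(U\tilde E\prod_\alpha g_\alpha)$ is the $\Lambda$-integral of the product of the $n$ summands in (3.2). The arithmetic–geometric mean inequality bounds it by $C^n$. Two applications of Jensen's inequality give
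$$E\log U+\sum_\alpha E\tilde E\log g_\alpha\le n\log C .$$
This proves the last assertion. The choice $g_\alpha\equiv1$, $C=1$ gives $E\log U\le0$. $\square$

**Proposition 3.1.** *If $s<\infty$, then for $0<\delta<1$,*
$$r_{1+\delta}(G_n)-\frac\kappa\delta-\frac{\delta s}2\;\le\;R_n(\mathbf t_\Lambda,\boldsymbol\theta)\;\le\;r_{1-\delta}(G_n)+\frac\kappa\delta+\frac{\delta s}2 .$$

*Proof.* The compound experiment is the Gaussian shift experiment of $H^n$. Put
$$k_c:=n^{-1}F_c(\beta_{\Lambda,n},\boldsymbol\theta)-I_c(G_n).$$
This equals $-n^{-1}E\log U$ in the experiment where all parameters are multiplied by $c$. By Lemma 3.1, $k_c\ge0$ for every $c$, and $k_1\le\kappa$. Lemma 2.1 in $H^n$ gives
$$n^{-1}F_c\le n^{-1}F_1+(c-1)R_n(\mathbf t_\Lambda,\boldsymbol\theta)+(c-1)^2s/2,$$
and (2.3) gives $I_1(G_n)\le I_c(G_n)+(1-c)r_c(G_n)$. Adding these,
$$0\le k_c\le\kappa+(c-1)\{R_n(\mathbf t_\Lambda,\boldsymbol\theta)-r_c(G_n)\}+(c-1)^2s/2 .$$
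Take $c=1\pm\delta$. $\square$

No assumption on $\Theta$ has been used so far. Condition (C) enters only through the next bound, which also shows that $\mathbf t_\Lambda$ is well defined.

**Lemma 3.2.** *Under (C), $s\le16A(1+d+v+\kappa)$. If $\dim H=d<\infty$, then $s\le8\kappa+5d$.*

*Proof.* Define $Qx:=\sum_il_{f_i}(x)f_i$, where $(f_i)$ is an orthonormal basis of the range of $Q$. Under $P_\eta$, the vector $QX-Q\eta$ is standard normal in that range. Hence $g_\alpha:=\exp(\|Qx-Q\eta\|^2/4)$ satisfies (3.2) with $C=2^{d/2}$, and
$$n^{-1}\sum_\alpha E\tilde E\|QX_\alpha-Q\eta_\alpha\|^2\le4\kappa+3d/2 .$$
If $\dim H=d$, take $Q$ to be the identity and use $E\|X_\alpha-\theta_\alpha\|^2=d$.

In general, $n^{-1}\sum E\|QX_\alpha\|^2\le v+d$, so the average of $E\tilde E\|Q\eta_\alpha\|^2$ is at most $8\kappa+5d+2v$. By (C), $s\le2v+2A(1+8\kappa+5d+2v)$. $\square$

**Theorem 3.1 (Regret bounds from prior mass alone).** *The following hold for every hyperprior $\Lambda$, every $n$ and every $\boldsymbol\theta\in\Theta^n$, with $\kappa=\kappa_n(G_n)$.*

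(i) *Under (C), for all $0<\delta<1$ and $T>0$,*
$$|D_n(\mathbf t_\Lambda,\boldsymbol\theta)|\le\kappa/\delta+8\delta\{A(1+d+v+\kappa)+T^2v\}+2v_T .$$

(ii) *If $\|\theta\|\le D$ on $\Theta$, then $|D_n(\mathbf t_\Lambda,\boldsymbol\theta)|\le4D(1+D)\sqrt\kappa$.*

(iii) *If $1\le\dim H=d<\infty$, then $|D_n(\mathbf t_\Lambda,\boldsymbol\theta)|\le15d\sqrt\kappa+4\kappa$.*

*Proof.* Since $r=r_1$, part (i) follows from Proposition 3.1 and Lemmas 2.2 and 3.2. In the other two parts, the case $\kappa=0$ is handled by letting $\delta\downarrow0$.

For (ii), use $s\le4D^2$ and take $T=D$ in Lemma 2.2. This gives $|D_n|\le\kappa/\delta+a\delta$, where $a:=2D^2+4D^4$. If $\kappa<a$, the choice $\delta=\sqrt{\kappa/a}$ gives the bound $2\sqrt{a\kappa}$. Otherwise $|D_n|\le4D^2\le2\sqrt{a\kappa}$ trivially. Finally, $2\sqrt a\le4D(1+D)$.

For (iii), the finite-dimensional parts of the two lemmas give $|D_n|\le\kappa/\delta+\delta(4\kappa+51d^2)$ for $\delta\le1/2$. Take $\delta=\min\{1/2,\sqrt\kappa/(7d)\}$. $\square$

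**Theorem 3.2 (Asymptotic optimality).** *Under (C), $\mathbf t_\Lambda$ is a.o. on every 2-tight $\mathcal G\subseteq S_\Lambda$. In particular, it is locally a.o. if $S_\Lambda=\Omega$.*

*Proof.* We first show that
$$\sup\{\kappa_n(G):G\in\mathcal G\}\to0.\tag{3.3}$$
Otherwise there are $\varepsilon>0$, $n_k\to\infty$ and $G^{(k)}\in\mathcal G$ with $\kappa_{n_k}(G^{(k)})\ge2\varepsilon$. By tightness we may assume $G^{(k)}\to G\in S_\Lambda$. By Lemma 2.3, $G$ has an open neighborhood $O$ such that $K(G^{(k)},\omega)\le\varepsilon$ for all $\omega\in O$ and all large $k$. Since $\Lambda(O)>0$, this contradicts (3.1).

The second moments are bounded over $\mathcal G$, and $v_T\to0$ uniformly over $\mathcal G$. In Theorem 3.1(i), let $n\to\infty$, then $\delta\to0$, and then $T\to\infty$. $\square$

### 3.2. Admissibility

Under (C) the Bayes risk need not be finite, so the usual appeal to uniqueness of the Bayes rule does not suffice. We use the method of Blyth (1951).

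**Theorem 3.3 (Admissibility).** *Under (C), the posterior mean for any prior $\Pi$ on $\Theta^n$ is admissible.*

*Proof.* The set $\Theta^n\subseteq H^n$ also satisfies (C), so we may take $n=1$. In this proof, $E$ refers to $\theta\sim\Pi$ and $X\sim P_\theta$. Let $\theta'$ and $\theta''$ be further posterior draws, the three being independent given $X$. The variable
$$\sigma:=\|QX-Q\theta\|+\|QX-Q\theta'\|+\|QX-Q\theta''\|$$
is a sum of three chi variables and has all moments. By (C), the posterior second moment is then almost surely finite. Put $t:=E(\theta|X)$.

Let $g(\theta):=\min\{1,(2-\|Q\theta\|/k)^+\}$, with $k\ge1$ so large that $\Pi g^2>0$. Put
$$\bar g:=E(g|X),\qquad t_k:=E(g^2\theta|X)/E(g^2|X),\qquad\Delta_k:=Eg^2\|t_k-t\|^2 .$$
We have $E(g^2|X)(t_k-t)=E\{(g^2-\bar g^2)(\theta-t)|X\}$ and $E\{(g+\bar g)^2|X\}\le4E(g^2|X)$. The Cauchy–Schwarz and Jensen inequalities give
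$$\Delta_k\le4E(g-\bar g)^2\|\theta-t\|^2\le4E\{g(\theta)-g(\theta')\}^2\|\theta-\theta''\|^2 .$$
Now $|g(\theta)-g(\theta')|\le\sigma/k$. When this difference is nonzero, both $\|Q\theta\|$ and $\|Q\theta''\|$ are at most $2k+\sigma$. By (C), the last integrand is therefore at most $4A\sigma^2\{1+(2+\sigma)^2\}$. At each sample point it vanishes for all large $k$. Hence $\Delta_k\to0$.

Suppose the risk of $t'$ nowhere exceeds that of $t$. The measure $g^2\Pi$ has bounded support and Bayes estimator $t_k$. Integrate both risks against it and subtract the finite Bayes risk. This gives $Eg^2\|t'-t_k\|^2\le\Delta_k$, so $Eg^2\|t'-t\|^2\le4\Delta_k$. Since $g\uparrow1$, we obtain $t'=t$ almost everywhere for the marginal law of $X$. That law is equivalent to every $P_\theta$. $\square$

### 3.3. Necessity of the conditions

One construction proves the converse of Theorem 3.2 and the sharpness of Theorem 3.1(ii).

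**Theorem 3.4.** *Let $\Theta$ be convex with $0\in\Theta$, let $0<\gamma<1$, and let $1/\log n\le\rho_n\le n$ for large $n$. Suppose that, for all large $n$ and all $\varepsilon>0$, the set $\Theta$ contains $\lceil\exp(n\rho_n^2)\rceil$ vectors of norm $\rho_n$ with pairwise inner products in $[-\varepsilon,\varepsilon]$. Then there is a hyperprior with*
$$S_\Lambda=\Omega,\qquad\int\omega\|\cdot\|^2\,d\Lambda<\infty,\qquad\kappa_n(\delta_0)=O(n^{-\gamma}),$$
*such that, along a subsequence,*
$$D_n(\mathbf t_\Lambda,\mathbf 0)\ge\rho_nn^{-\gamma/2}/3 .$$
*Along the same subsequence, under $\boldsymbol\theta=\mathbf 0$, the posterior probability of $\{\delta_u:\|u\|=\rho_n\}$ tends to one in probability.*

*Proof.* All probabilities are computed under $\boldsymbol\theta=\mathbf 0$. Put $\ell=\ell_n:=n^{1-\gamma}$ and $\nu:=(1-\gamma)/\gamma$. For a finitely supported $\omega$, let $|\omega|$ be one plus the largest norm in its support. For a finite measure $\Gamma$ on such priors, let
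$$Y_n(\Gamma):=\int|\omega|\prod_\alpha p_\omega(X_\alpha)\,d\Gamma(\omega).$$

*A thin measure with full support.* Fix a nonzero $u\in\Theta$. Choose a dense sequence of finitely supported priors $\omega_i\ne\delta_0$, with $\omega_{2m}=\delta_{2^{-m}u}$. Put $h_i:=-\log\mu\sqrt{p_{\omega_i}}$, which is positive because $P_{\omega_i}\neq\mu$. Let $\Lambda_0$ give $\omega_i$ the mass $4^{-i}|\omega_i|^{-2}\exp(-h_i^{-\nu})$. Since $\max(h^{-\nu},nh)\ge\ell$ for all $h>0$,
$$E\sqrt{Y_n(\Lambda_0)}\le\sum_i2^{-i}\exp(-h_i^{-\nu}/2-nh_i)\le e^{-\ell/2}.\tag{3.4}$$
Also, $K(\delta_0,\omega_{2m})=4h_{2m}=4^{-m}\|u\|^2/2$. Choose $m$ with $h_{2m}$ of order $n^{-\gamma}$ and keep only that atom in the definition of $\kappa_n$. This shows that $\kappa_n(\delta_0)=O(n^{-\gamma})$ for every hyperprior bounded below by a positive multiple of $\Lambda_0$.

*A misleading component for sample size $n$.* Put
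$$a:=\sqrt n\,\rho_n,\qquad N:=\big\lceil\exp\{(a-\sqrt\ell/2)^2/2\}\big\rceil,\qquad b:=\sqrt{2\log N}.$$
For large $n$ we have $\sqrt\ell/2-o(1)\le a-b\le\sqrt\ell/2$, and $a/b\to1$. Given $u_1,\dots,u_N\in\Theta$ of norm $\rho_n$, the variables $\xi_k:=a^{-1}\sum_\alpha l_{u_k}(X_\alpha)$ are standard normal, with correlations $\langle u_j,u_k\rangle/\rho_n^2$.

Let $x:=b-2(\log b)/b$, and let $\Phi$ be the standard normal distribution function. The bound $1-\Phi(x)\ge\Phi'(x)/(2x)$ for $x\ge1$ gives $\Phi(x)^N\le e^{-b/10}=o(n^{-3})$ for large $n$. By continuity in the correlations, we can choose the $u_k$ so nearly orthogonal that
$$\Pr(\max_k\xi_k<x)\le n^{-3}.\tag{3.5}$$
Let $\Gamma_n$ spread total mass $e^{-\ell/6}$ uniformly over the $\delta_{u_k}$. If $\max_k\xi_k\ge x$ and $n$ is large, then
$$\int\prod_\alpha p_\omega(X_\alpha)\,d\Gamma_n\ \ge\ \frac{e^{-\ell/6+ax-a^2/2}}N=\exp\Big\{-\frac\ell6-\frac{(a-b)^2}2-\frac{2a}b\log b\Big\}\ \ge\ e^{-\ell/3}.\tag{3.6}$$
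Here we used $(a-b)^2/2\le\ell/8$ and $\log b=O(\log n)$.

Under $\Gamma_n$ alone, all coordinates have the same posterior mean $\bar u$. Apply (2.2) in $H^n$ at signal strength one, where $V_1=a^2$ and $M_1=nE\|\bar u\|^2$. Since $E\max_k\xi_k\le\sqrt{2\log N}=b$, we get
$$E\|\bar u\|^2\ge a(a-b)/n=\{1/2-o(1)\}\,\rho_nn^{-\gamma/2}.\tag{3.7}$$

*The hyperprior.* Let $\Lambda$ be the normalization of $\Lambda_0+\sum_j\Gamma_{n_j}$. It has full support, a finite second moment and the stated index. We choose $n_1<n_2<\cdots$ inductively so that, at $n=n_j$,
$$E\sqrt{Y_n\big(\textstyle\sum_{i<j}\Gamma_{n_i}\big)}\le e^{-\ell/2},\qquad E\sqrt{Y_n\big(\textstyle\sum_{i>j}\Gamma_{n_i}\big)}\le e^{-\ell/2}.\tag{3.8}$$
The first inequality holds once $n_j$ is large enough. Indeed, it involves finitely many fixed atoms $\delta_w$ with $w\neq0$, each contributing a constant times $e^{-n\|w\|^2/8}$. The second holds once $n_{j+1}$ is large enough, because the square of its left side is at most $\sum_{m\ge n_{j+1}}(1+\rho_m)e^{-\ell_m/6}$.

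Fix a large $n=n_j$, and put $\Lambda':=\Lambda_0+\sum_{i\ne j}\Gamma_{n_i}$. By (3.4), (3.8) and Markov's inequality, $Y_n(\Lambda')\le e^{-\ell/2}$ except with probability $3e^{-\ell/4}$. By (3.5), this bound and (3.6) hold together with probability at least $1-2n^{-3}$.

On that event, the posterior weight of $\Lambda'$ is at most $e^{-\ell/6}$, which proves the last assertion. The contribution of $\Lambda'$ to $t_{\Lambda,\alpha}$ also has norm at most $e^{-\ell/6}$. Hence $\|t_{\Lambda,\alpha}-\bar u\|\le(1+\rho_n)e^{-\ell/6}$ there. Since $r(\delta_0)=0$,
$$D_n(\mathbf t_\Lambda,\mathbf 0)\ge E\|\bar u\|^2-2\rho_n^2n^{-3}-2\rho_n(1+\rho_n)e^{-\ell/6}.$$
The last two terms are $o(\rho_nn^{-\gamma/2})$, so (3.7) finishes the proof. $\square$

**Theorem 3.5 (The characterization).** *For a closed convex $\Theta\subseteq H$, the following are equivalent.*

(i) *$\Theta$ is locally compact in the weak topology.*

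(ii) *For every full support $\Lambda$, the rule $\mathbf t_\Lambda$ is well defined, admissible and locally a.o.*

(iii) *For every full support $\Lambda$ with $\int\omega\|\cdot\|^2d\Lambda<\infty$ and every $\theta\in\Theta$,*
$$\limsup_nD_n(\mathbf t_\Lambda,(\theta,\dots,\theta))<\infty .$$

*Proof.* Lemma 2.4 and Theorems 3.2 and 3.3 show that (i) implies (ii). Clearly (ii) implies (iii).

If (i) fails, translate so that $0\in\Theta$. By Lemma 2.4, $\Theta$ contains a weakly null sequence of norm $n$ for every $n$. From such a sequence one can select, one at a time, any number of vectors with arbitrarily small pairwise inner products. Theorem 3.4 with $\rho_n=n$ then contradicts (iii). $\square$

**Remark 3.1 (Sharpness and inconsistency).** Let $\Theta$ be the unit ball of an infinite-dimensional $H$, and take $\rho_n=1$. For the hyperprior of Theorem 3.4, Theorem 3.1(ii) gives $D_n(\mathbf t_\Lambda,\mathbf 0)=O(n^{-\gamma/2})$, and this order is attained along a subsequence. Along it the posterior concentrates on point masses at distance one from the truth. Nevertheless, $\mathbf t_\Lambda$ is locally a.o.

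The exponent $1/2$ cannot be increased even for strongly compact sets. To see this, take $\rho_n=1/\log n$, and let $\Theta$ be the closed convex hull of the null sequence $\{e_k/\log n:k\le e^n,\ n\ge3\}$.

**Remark 3.2 (The range of uniformity).** Suppose $\Theta$ contains a bounded infinite set whose points are at least $2\varepsilon$ apart. Then $\sup_{\boldsymbol\theta}D_n(\mathbf t,\boldsymbol\theta)\ge\varepsilon^2$ for every rule and every $n$. Indeed, at a constant vector the regret is at least the risk of $n^{-1}\sum t_\alpha$. Fano's inequality applies to arbitrarily many such vectors, whose pairwise divergences are bounded for fixed $n$. So no rule is a.o. on all of $\Omega$.

Nor can uniform integrability be weakened to bounded second moments. Take $\Theta=\mathbb R$ and $\boldsymbol\theta=(\sqrt n,0,\dots,0)$, so that $r(G_n)\to0$. Take a dense sequence of finitely supported priors $\omega_i$ and an increasing sequence $n_j$ with $\sqrt{n_j}\ge2\max_{i\le j}|\omega_i|$. For $i\ge2$, give $\omega_i$ a weight $\lambda_i>0$ so small that, at each $n=n_j$ with $j<i$,
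$$\Pr\Big\{\lambda_i|\omega_i|\prod_\alpha p_{\omega_i}(X_\alpha)>2^{-i}\lambda_1\prod_\alpha p_{\omega_1}(X_\alpha)\Big\}\le2^{-i}.$$
Take the weights summable and normalize. At $n=n_j$ we then have $|t_{\Lambda,1}|\le\sqrt n/2$ with probability at least $1/2$, so $R_n\ge1/8$.

In the setting of Majumdar (1996), the condition on the hyperprior is also exact.

**Proposition 3.2.** *If $\Theta$ is strongly compact, then $\sup_{\boldsymbol\theta}D_n(\mathbf t_\Lambda,\boldsymbol\theta)\to0$ if and only if $S_\Lambda=\Omega$.*

*Proof.* Only necessity remains. Let $\|\theta\|\le D$ on $\Theta$, fix $G\in\Omega$, and put $J(\omega):=P_G\|\tau_\omega-\tau_G\|^2$. The function $f:=\log(p_G/p_\omega)$ has gradient $\tau_G-\tau_\omega$. The Gaussian Poincaré inequality, extended from finite dimensions as in Lemma 2.1, gives
$$K(G,\omega)\le\mu\{(f-\mu f)(p_G-p_\omega)\}\le2e^{D^2/2}(\mu\|\tau_G-\tau_\omega\|^2)^{1/2}.$$
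Also, $\mu\|\tau_G-\tau_\omega\|^2\le2D\{J(\omega)\,\mu(1/p_G)\}^{1/2}$ and $\mu(1/p_G)\le e^{D^2}$. Hence $K(G,\omega)\le C_DJ(\omega)^{1/4}$.

Now draw the $\theta_\alpha$ iid from $G$. By (1.1) and concavity of $r$,
$$EJ(\beta_n)=ER_n(\mathbf t_\Lambda,\boldsymbol\theta)-r(G)\le\sup_{\boldsymbol\theta}D_n(\mathbf t_\Lambda,\boldsymbol\theta)\to0 .$$
Thus $EK(G,\beta_n)\to0$. Since $P_{\beta_n}$ is the predictive law of $X_n$ given $X_1,\dots,X_{n-1}$, the chain rule gives
$$\mathrm{KL}\Big(P_G^n,\int P_\omega^n\,d\Lambda\Big)=o(n).\tag{3.9}$$

Suppose $G\notin S_\Lambda$. The set $S_\Lambda$ is compact, $\omega\mapsto P_\omega$ is one-to-one, and $\omega\mapsto P_\omega(O)$ is continuous for each event $O$. So there are finitely many events $O_i$ and $c>0$ with $\max_i(P_\omega-P_G)(O_i)\ge2c$ on $S_\Lambda$. Consider the event that the empirical frequency of each $O_i$ is within $c$ of $P_G(O_i)$. Its $P_G^n$-probability tends to one. By Hoeffding's inequality, its $P_\omega^n$-probability is at most $e^{-2nc^2}$ for $\omega\in S_\Lambda$. This contradicts (3.9). $\square$

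## 4. Compound Bayes decisions for the Gaussian shift parameter

Now let $\Theta$ be weakly compact, with $\|\theta\|\le D$ on $\Theta$, and let the action space be arbitrary. Assume that $0\le L\le1$ and that the functions $L(a,\cdot)$ are equicontinuous for the weak topology. As required for (1.1), assume that Bayes rules $\tau_\omega(x)$ exist and are jointly measurable. We retain the notation of Section 3.1. Although the posterior may be inconsistent, the predictive laws $P_{\beta_\alpha}$ approach $P_{G_n}$ on average.

**Lemma 4.1.** *With $B:=e^{24D^2}$,*
$$\bar\chi:=n^{-1}\sum_\alpha E\chi^2(P_{G_n},P_{\beta_\alpha})\le2\sqrt{B\kappa}.$$

*Proof.* By (2.1) and joint convexity, $\mu(p_\omega^4/p_\pi^3)\le B$ and $\chi^2(P_\omega,P_\pi)\le B$ for all $\omega,\pi\in\Omega$. Put $y_\alpha:=p^2/(p_{\theta_\alpha}p_\omega)$. For $0<\delta\le1/2$, the functions $g_\alpha:=1+\delta(y_\alpha-1)$ satisfy (3.2) with $C=1$.

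The full posterior of $\omega$ has density $(p_\omega/p_{\beta_\alpha})(X_\alpha)$ with respect to the posterior that omits $X_\alpha$. Integrating first over $X_\alpha$, and using Hölder's inequality for the second relation,
$$E\tilde Ey_\alpha(X_\alpha)=E\mu(p^2/p_{\beta_\alpha})=1+E\chi^2(P_{G_n},P_{\beta_\alpha}),$$
$$E\tilde Ey_\alpha^2(X_\alpha)\le\sup_{\omega,\pi}\mu\{p^4/(p_{\theta_\alpha}p_\omega p_\pi)\}\le B .$$
In particular, $E\tilde E(y_\alpha(X_\alpha)-1)^2\le B$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, Lemma 3.1 gives $\delta\bar\chi-\delta^2B\le\kappa$. If $\kappa\le B/4$, optimize over $\delta$. Otherwise use $\bar\chi\le B$. $\square$

**Lemma 4.2.** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all component rules $t$ and all $\omega,\pi\in\Omega$,*
$$|R(t,\omega)-R(t,\pi)|\le3\varepsilon+C_\varepsilon\|P_\omega-P_\pi\| .$$

*Proof.* Apply the Arzelà–Ascoli and Stone–Weierstrass theorems on $\Theta$ with its weak topology. They give finitely many functions $f_i$, each a linear combination of exponentials $e^{\langle h,\cdot\rangle}$, such that every $L(a,\cdot)$ is uniformly within $\varepsilon$ of some $f_i$. Using this at $a=t(x)$ and integrating over $x$,
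$$|R(t,\omega)-R(t,\pi)|\le2\varepsilon+\sum_i\mu\Big|\int f_i(\theta)p_\theta\,d(\omega-\pi)\Big| .$$
We treat each exponential as in Majumdar [(1996), (3.20) and (3.23)]. Since $e^{\langle h,\theta\rangle}p_\theta(x)=p_\theta(x+h)$, for every $c>0$,
$$\mu\Big|\int e^{\langle h,\theta\rangle}p_\theta\,d(\omega-\pi)\Big|=\mu(p_h|p_\omega-p_\pi|)\le c\|P_\omega-P_\pi\|+2e^{D^2/2}\{\mu(p_h^21_{p_h>c})\}^{1/2}.$$
Only finitely many $h$ occur. For large $c$, the last terms therefore contribute at most $\varepsilon$ in all. $\square$

We also use a stability theorem for symmetrized products [Han and Niles-Weed (2024), Theorem 1.6]. Consider $m\ge2$ independent observations whose laws belong to a family of finite $\chi^2$-diameter, and arrange them in uniformly random order. Replace one of the laws by another member of the family. Then the distribution of the rearranged sample changes by at most $C/\sqrt m$ in total variation, where $C$ depends only on the diameter.

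**Theorem 4.1 (Asymptotic optimality and admissibility).** *Under the assumptions of this section, $\mathbf t_\Lambda$ is a.o. on every tight $\mathcal G\subseteq S_\Lambda$. If $S_\Lambda=\Omega$, it is also admissible.*

*Proof.* Each $\beta_\alpha$ is the same symmetric function of the other $n-1$ observations. By the stability theorem, the laws of $\beta_\alpha$ and $\beta_{\alpha'}$ differ by $O(n^{-1/2})$ in total variation, uniformly in $\alpha$, $\alpha'$ and $\boldsymbol\theta$. Therefore
$$R_n(\mathbf t_\Lambda,\boldsymbol\theta)=n^{-1}\sum_{\alpha'}ER(\tau_{\beta_{\alpha'}},\theta_{\alpha'})=n^{-1}\sum_\alpha ER(\tau_{\beta_\alpha},G_n)+O(n^{-1/2}).$$
For any $\omega$, we have $0\le R(\tau_\omega,G_n)-r(G_n)\le2\sup_t|R(t,\omega)-R(t,G_n)|$. Lemmas 4.1 and 4.2, with $\|P-P'\|^2\le\chi^2(P,P')$, give
$$|D_n(\mathbf t_\Lambda,\boldsymbol\theta)|\le6\varepsilon+2C_\varepsilon\{4B\kappa_n(G_n)\}^{1/4}+O(n^{-1/2}).$$
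Optimality follows from (3.3), since tight classes on a bounded set are 2-tight.

Every compound risk function is norm continuous in $\boldsymbol\theta$, by equicontinuity of the loss and total variation continuity of $\theta\mapsto P_\theta$. For nonempty open $O_1,\dots,O_n\subseteq\Theta$, the set $\{\omega:\min_\alpha\omega(O_\alpha)>0\}$ is open and nonempty. So $\beta_{\Lambda,n}$ has full support when $\Lambda$ does. With continuous risk functions, a rule with finite Bayes risk that is Bayes against a full support prior is admissible [Ferguson (1967), Section 2.3]. $\square$

**Remark 4.1.** On a strongly compact set the weak and strong topologies agree. The risk condition in Theorem 4.2 of Majumdar (1996), applied to constant rules, gives our condition on $L$ after rescaling. That theorem is thus a special case of Theorem 4.1.

Weak equicontinuity cannot be replaced by strong equicontinuity. On the infinite-dimensional unit ball, take $L(a,\theta)=(a-\|\theta\|)^2$ with $0\le a\le1$, and use the hyperprior of Remark 3.1. Under $\boldsymbol\theta=\mathbf 0$, the Bayes action $\tilde E\|\eta_\alpha\|$ tends to one in probability along a subsequence. The modified regret then tends to one along that subsequence.
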